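# Counting the Neurons Needed to Detect Noncommuting Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A commutative group of image transformations splits into rotations of orthogonal planes, and one neuron with two dendritic branches can monitor each plane. The motions an animal must detect do not commute, and we ask how many more neurons they require. We consider feedforward circuits of any depth, with arbitrary stable linear filters and smooth nonlinearities. A circuit must reproduce the time-averaged signals of the Lie group generators exactly to second order in contrast. We show that one branch per moving dimension is enough if and only if the group is commutative. We then find the exact minimum in two noncommutative cases. For three-dimensional rotations of a panoramic image with spherical harmonics up to degree $L\ge3$, it is $L(L+1)$ two-branch neurons. For translations and rotation of a patch made of disjoint steerable frequency bands, it is $2M$ neurons per band of angular order $M\ge2$. Both numbers are exactly twice the minimum for rotation about a single axis. The lower bound counts the negative eigenvalues of a spin–orbit coupling matrix, and the optimal circuits are explicit rings of rotated copies of a neuron.

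## 1 Introduction

A flying insect has to register roll, pitch and yaw at the same time. A patch of retina likewise sees images that shift in two directions while they turn. In both cases the elementary motions do not commute. Since a time-averaged motion signal requires a nonlinearity [14], a basic measure of the cost of such a task is the number of nonlinear neurons it takes.

Rao and Ruderman [15] represented each elementary motion by a Lie group generator, and Bahroun et al. [4] related generators to motion detection circuits. Implemented entry by entry, a generator uses one multiplier per pair of pixels. Filtering the frames before multiplying them reduces this number [12]. Building on Cohen and Welling [5], the authors of [3] took this route for commutative groups. They assign to each irreducible plane one neuron, whose two branches filter the difference and the sum of consecutive frames. Noncommuting generators have no common decomposition into planes. Treating three of them separately triples the circuit, and it is natural to ask how many neurons they can share.

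Algebraically, this is a question about the simultaneous decomposition of three matrices, a subject studied for generic antisymmetric complex matrices by Abo and Wan [1]. The standard lower bound is Strassen's commutator inequality [16], which Ottaviani [13] expressed through the rank of a block matrix; see also [11]. In dimension $d$ it certifies at most $\lceil 3d/2\rceil$ branches. No lower bound on complex border rank can do better, because every complex $3\times d\times d$ tensor is a limit of tensors of rank at most $\lceil 3d/2\rceil$ [16]. Eigenvalue signs carry further information. Kimsey and Woerdeman [10] used the signs in a commutator to bound the size of commuting Hermitian extensions of two matrices; see [9, Eq. (1.2)]. That setting corresponds to a triple containing the identity, whereas every nonzero combination of our matrices is indefinite.

Here, we apply the sign count to Ottaviani's block matrix and show that the resulting bound is attained. For rotations acting on spherical harmonics of a single degree, with $d\ge5$, the minimum is $2d-2$ branches. The same method gives the exact minimum for band-limited panoramas of degree at least three, and for planar patches made of steerable bands of order at least two. In each case, three motions cost exactly twice as much as one rotation. The lower bound holds for all smooth feedforward circuits, and it is met by a single layer of neurons that multiply the two branch signals of [3]. To our knowledge, these exact values are new, also as statements about matrices.

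## 2 Setup

Let $\mathbf x_t\in\mathbb R^d$ be a stream of frames, and let $\mathbf K_1,\dots,\mathbf K_n$ be real antisymmetric generators. We mostly work with the Hermitian matrices $\mathbf J_a:=i\mathbf K_a$. The *generator signals* are

$$G_{a,t}:=\mathbf x_t^\top\mathbf K_a\mathbf x_{t-1}=\tfrac12\operatorname{Tr}(\mathbf K_a^\top\mathbf B_t),\qquad \mathbf B_t:=\mathbf x_t\mathbf x_{t-1}^\top-\mathbf x_{t-1}\mathbf x_t^\top, \tag{1}$$

where $\mathbf B_t$ is the bivector used in [3]. The signal $G_{a,t}$ is the inner product of the observed change $\mathbf x_t-\mathbf x_{t-1}$ with the change $\mathbf K_a\mathbf x_{t-1}$ predicted by motion $a$.

### 2.1 Sum–difference neurons

A *sum–difference neuron* with weights $\mathbf u,\mathbf v\in\mathbb R^d$ forms the branch signals $\alpha_t=\mathbf u^\top(\mathbf x_t-\mathbf x_{t-1})$ and $\beta_t=\mathbf v^\top(\mathbf x_t+\mathbf x_{t-1})$, and outputs their product. In [3] this product is the learning objective, while the neuron's output is the ratio. With $q_t:=(\mathbf u^\top\mathbf x_t)(\mathbf v^\top\mathbf x_t)$, we have

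$$\alpha_t\beta_t=\mathbf x_t^\top(\mathbf u\mathbf v^\top-\mathbf v\mathbf u^\top)\mathbf x_{t-1}+q_t-q_{t-1}. \tag{2}$$

The last two terms telescope. Suppose that, for real readout weights $p_{ja}$,

$$\mathbf J_a=\sum_{j=1}^Np_{ja}\mathbf W_j,\qquad \mathbf W_j=i(\mathbf u_j\mathbf v_j^\top-\mathbf v_j\mathbf u_j^\top). \tag{3}$$

Then $N$ sum–difference neurons reproduce the time averages of all generator signals on every bounded stream for which these averages exist.

### 2.2 General circuits

For lower bounds we allow much more. A *circuit* is an ordered list of $N$ units. Unit $j$ has $F_j$ *branches*. Each branch is a real linear combination, with absolutely summable time-invariant weights, of present and past values of the pixels and of earlier units' outputs. The unit applies a function $\sigma_j:\mathbb R^{F_j}\to\mathbb R$ to its branches. We assume that $\sigma_j$ is twice continuously differentiable near the point reached at zero input. The circuit outputs $y_1,\dots,y_n$ are linear combinations of the same kind. Linear operations are free, and the cost is

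$$F:=F_1+\dots+F_N .$$

The model includes multipliers, the squaring units of energy models [2], sigmoidal neurons, and divisive normalization with a nonzero resting denominator.

We probe a circuit with weak flicker,

$$\mathbf x_t=\epsilon\operatorname{Re}(\boldsymbol\psi e^{-i\nu t}),\qquad \boldsymbol\psi\in\mathbb C^d,\quad 0<\nu<\pi. \tag{4}$$

The following lemma adds a rank count to the second-order analysis of Poggio and Reichardt [14]. It is proved in Appendix A.

**Lemma 1.** *Fix a circuit and a frequency $\nu$. There are Hermitian matrices $\mathbf W_j$ with $\operatorname{rank}\mathbf W_j\le F_j$, and real numbers $p_{ja}$ and $y_a^0$, such that for every $\boldsymbol\psi$,*

$$\langle y_{a,t}\rangle_t=y_a^0+\epsilon^2\boldsymbol\psi^*\mathbf H_a\boldsymbol\psi+o(\epsilon^2),\qquad \mathbf H_a=\sum_{j=1}^Np_{ja}\mathbf W_j. \tag{5}$$

Substituting (4) into (1) gives $\langle G_{a,t}\rangle_t=\frac12\epsilon^2\sin\nu\;\boldsymbol\psi^*\mathbf J_a\boldsymbol\psi$. We therefore say that a circuit *detects* the generators if, at some frequency $\nu$, we have $\mathbf H_a=g\mathbf J_a$ for all $a$ and a common gain $g\neq0$. Our lower bounds use only this requirement. Our constructions satisfy the stronger identity (3).

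### 2.3 Panoramas and patches

Our two applications have a common structure. Put $\mathbf J_\pm:=\mathbf J_1\pm i\mathbf J_2$. Three generators on $\mathbb R^{2M+1}$ form a *ladder of length $M\geq1$* if $\mathbb C^{2M+1}$ has an orthonormal basis $\mathbf e_{-M},\dots,\mathbf e_M$, with $\bar{\mathbf e}_m=\mathbf e_{-m}$, in which

$$\mathbf J_3\mathbf e_m=m\mathbf e_m,\qquad \mathbf J_+\mathbf e_{m-1}=c_m\mathbf e_m,\qquad \mathbf J_+\mathbf e_M=0. \tag{6}$$

We require $c_m=-c_{1-m}>0$ for $1\le m\le M$, and

$$\gamma_2>\gamma_3>\dots>\gamma_M,\qquad\text{where }\gamma_m:=\frac{c_m^2}{m(m-1)}. \tag{7}$$

A *ladder system* is an orthogonal direct sum of ladders, possibly with a further summand on which the generators vanish. We write $k$ for the sum of the lengths. Thus $k$ is the number of planes rotated by $\mathbf K_3$.

*Panoramas.* Let the frames be functions on the sphere, and let the $\mathbf K_a$ generate rotations about three orthogonal axes. In degree $\ell\ge1$, take $\mathbf e_m$ to be the standard spherical harmonic of order $m\ge0$, and $\mathbf e_{-m}$ its conjugate. Then (6) holds with $M=\ell$ and $c_m^2=\ell(\ell+1)-m(m-1)$, which implies (7). Images of degree at most $L$ form a ladder system with $d=(L+1)^2$ and $k=L(L+1)/2$.

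*Patches.* In polar frequency coordinates $(\xi,\varphi)$, let $\mathbf e_m$ have Fourier transform $R(\xi)e^{im\varphi}$ for $0\le m\le M$, where $R$ is a normalized real profile supported in an annulus. These functions and their conjugates span a steerable band of angular order $M$ [7]. On this band, the signals (1) for translations and rotation depend only on the compressions of $-\partial_x$, $-\partial_y$ and $-\partial_\theta$. In frequency coordinates $\mathbf J_+$ is multiplication by $\xi e^{i\varphi}$. Hence (6) holds with $c_1=\dots=c_M>0$, which again implies (7). Bands in disjoint annuli form a ladder system.

## 3 One branch per dimension characterizes commutativity

We first show that the architecture of [3] has the smallest possible size, and that no noncommutative group can match it.

**Theorem 1.** *Let $\mathbf K_1,\dots,\mathbf K_n$ be a basis of a Lie algebra $\mathfrak g$ of antisymmetric matrices, and let $r$ be the dimension of the sum of their ranges. Every circuit that detects them has $F\ge r$. A detecting circuit with $F=r$ exists if and only if $\mathfrak g$ is commutative, and in that case $r/2$ sum–difference neurons suffice.*

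*Proof.* Let $U\subset\mathbb C^d$ be the sum of the ranges of the $\mathbf J_a$. In (5), discard the terms for which $\mathbf W_j=0$ or all $p_{ja}=0$. The ranges of the remaining $\mathbf W_j$ span a space containing $U$, so $F\ge\sum_j\operatorname{rank}\mathbf W_j\ge r$.

If the generators commute, they rotate $r/2$ common orthogonal planes. Orthonormal bases $(\mathbf u_j,\mathbf v_j)$ of these planes give (3).

Conversely, suppose $F=r$. Then $U$ is the direct sum of the ranges of the $\mathbf W_j$. Write $\mathbf W_j=\mathbf E_j\boldsymbol\Sigma_j\mathbf E_j^*$, where the columns of $\mathbf E_j$ are a basis of its range and $\boldsymbol\Sigma_j$ is invertible. Together, the columns of all $\mathbf E_j$ are a basis of $U$. Define linear forms on $\mathfrak g$ by $p_j(\mathbf K_a):=p_{ja}$. Taking determinants on $U$ gives

$$\det(i\mathbf K|_U)=C\prod_jp_j(\mathbf K)^{\operatorname{rank}\mathbf W_j}\qquad(\mathbf K\in\mathfrak g),$$

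with $C\ne0$. For $\mathbf K'\in\mathfrak g$, conjugation by $e^{\theta\mathbf K'}$ is an isometry of $\mathfrak g$ that preserves the left side. It therefore permutes the finitely many hyperplanes $\ker p_j$. By continuity in $\theta$, it fixes each hyperplane and its unit normals, and hence each $p_j$. Differentiating at $\theta=0$ gives $p_j([\mathbf K',\mathbf K])=0$ for all $j$. Thus $g\,i[\mathbf K',\mathbf K]=\sum_jp_j([\mathbf K',\mathbf K])\mathbf W_j=0$. ∎

In a ladder system, detecting the rotation $\mathbf K_3$ alone therefore takes exactly $2k$ branches, or $k$ two-branch neurons.

## 4 Lower bound based on eigenvalue signs

From now on there are three generators.

### 4.1 The contribution of one branch

For an integer $s\ge1$, let $\mathbf S_1,\mathbf S_2,\mathbf S_3$ be the Hermitian spin-$s$ matrices. For $\mathbf p\in\mathbb R^3$, the matrix $\mathbf S(\mathbf p):=\sum_ap_a\mathbf S_a$ has eigenvalues $q\|\mathbf p\|$, where $q=-s,\dots,s$. Define

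$$\boldsymbol\Phi_s(\mathbf H):=\sum_{a=1}^3\mathbf S_a\otimes\mathbf H_a .$$

Up to a change of basis, $\boldsymbol\Phi_1$ is the block matrix of [13]. For panoramas, $\boldsymbol\Phi_s(\mathbf J)$ is the spin–orbit coupling operator of quantum mechanics.

**Lemma 2.** *For a circuit with $F$ branches, $\boldsymbol\Phi_s(\mathbf H)$ has at most $sF$ negative eigenvalues and at most $sF$ positive eigenvalues.*

*Proof.* By (5), $\boldsymbol\Phi_s(\mathbf H)=\sum_j\mathbf S(\mathbf p_j)\otimes\mathbf W_j$. Each nonzero eigenvalue of $\mathbf W_j$, whatever its sign, contributes at most $s$ negative eigenvalues to the $j$th term. The negative eigenvectors of all the terms thus span a space of dimension at most $sF$. The quadratic form of the sum is nonnegative on the orthogonal complement of this space, which proves the first claim. The second follows by changing signs. ∎

### 4.2 Counting signs for a ladder

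**Theorem 2.** *Every circuit that detects the three generators of a ladder system has $F\ge4k$.*

*Proof.* By Lemma 2, it suffices to show that $\boldsymbol\Phi_1(\mathbf J)$ has $4k$ negative eigenvalues. This number is additive over direct sums, so consider one ladder of length $M$.

Use the standard spin-1 basis $\mathbf b_{-1},\mathbf b_0,\mathbf b_1$, in which $\mathbf S_3\mathbf b_q=q\mathbf b_q$ and $\mathbf S_+\mathbf b_{q-1}=\sqrt2\,\mathbf b_q$. Then

$$\boldsymbol\Phi_1(\mathbf J)=\mathbf S_3\otimes\mathbf J_3+\tfrac12(\mathbf S_+\otimes\mathbf J_-+\mathbf S_-\otimes\mathbf J_+).$$

This matrix preserves the span of the vectors $\mathbf b_q\otimes\mathbf e_m$ with a given sum $\mu=q+m$. For $|\mu|\le M-1$, its block in the order $q=1,0,-1$ is

$$\begin{pmatrix}\mu-1&c_\mu/\sqrt2&0\\ c_\mu/\sqrt2&0&c_{\mu+1}/\sqrt2\\ 0&c_{\mu+1}/\sqrt2&-\mu-1\end{pmatrix}. \tag{8}$$

The trace is $-2$ and the determinant is

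$$\Delta_\mu=\tfrac12\big[(\mu+1)c_\mu^2-(\mu-1)c_{\mu+1}^2\big].$$

Since $c_{1-m}^2=c_m^2$, we have $\Delta_{-\mu}=\Delta_\mu$. For $\mu\in\{0,1\}$ the determinant equals $c_1^2>0$. For $\mu\ge2$, condition (7) gives

$$\Delta_\mu=\tfrac12\,\mu(\mu^2-1)(\gamma_\mu-\gamma_{\mu+1})>0.$$

A symmetric $3\times3$ matrix with positive determinant and negative trace has exactly two negative eigenvalues. There are $2M-1$ such blocks.

For $\mu=\pm M$, the block is $2\times2$ with determinant $-c_M^2/2$, so it has one eigenvalue of each sign. For $\mu=\pm(M+1)$, the block is the positive number $M$. In total there are $2(2M-1)+2=4M$ negative eigenvalues and $2M+3$ positive ones. ∎

The classical rank argument gives the average of these two counts, namely $3d/2$. The improvement arises because every block (8) has its majority on the same side.

## 5 Circuits attaining the bound

**Theorem 3.** *Suppose a ladder system has no more ladders of length $1$ than of length $3$. Then (3) holds with $N=2k$. Consequently, the minimum cost of detecting its three generators is exactly $4k$ branches, and the minimum number of two-branch units is exactly $2k$.*

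The classical theory of matrix pencils [8], applied to $(\mathbf K_1,\mathbf K_2)$ with $\mathbf K_3$ treated separately, comes within one neuron per ladder of this count. To reach it, we let the same neurons serve all three motions.

### 5.1 A ring of neurons for one ladder

We describe a neuron by coordinates $X_{\mathbf e}:=\mathbf e^*\mathbf u$ and $Y_{\mathbf e}:=-i\,\mathbf e^*\mathbf v$, where $\mathbf e$ runs over the ladder basis. The weights are real precisely when

$$X_{\bar{\mathbf e}}=\overline{X_{\mathbf e}},\qquad Y_{\bar{\mathbf e}}=-\overline{Y_{\mathbf e}}. \tag{9}$$

The matrix $\mathbf W=i(\mathbf u\mathbf v^\top-\mathbf v\mathbf u^\top)$ then has entries

$$W_{\mathbf e\mathbf f}=X_{\mathbf e}\overline{Y_{\mathbf f}}+Y_{\mathbf e}\overline{X_{\mathbf f}},\qquad\text{and}\qquad W_{\bar{\mathbf f}\bar{\mathbf e}}=-W_{\mathbf e\mathbf f}. \tag{10}$$

In particular $W_{\mathbf e\bar{\mathbf e}}=0$. Rotating both weight vectors by $e^{\phi\mathbf K_3}$ gives another neuron. Its matrix $\mathbf W_\phi$ is obtained by multiplying the entry with indices $(m,m')$ by $e^{-i(m-m')\phi}$. Averaging over equally spaced angles therefore selects diagonals of $\mathbf W$, a device related to the circulant extensions of [6]. The task is to make the unwanted entries on those diagonals vanish.

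Consider a ladder of length $M\ge2$, and put $\tau:=\gamma_M^{-1/2}$. By (7), we can choose real $\rho_1,\dots,\rho_M$ with

$$\cosh(\rho_m-\rho_{m-1})=\sqrt{\gamma_m/\gamma_M},\qquad 2\le m\le M.$$

Note that $\rho_M=\rho_{M-1}$. Define a prototype neuron by

$$X_{\pm m}=\sqrt{m/2}\;e^{\rho_m},\qquad Y_{\pm m}=\pm\sqrt{m/2}\;e^{-\rho_m}\quad(1\le m\le M),\qquad X_0=\frac{\tau c_1}{Y_1},\qquad Y_0=0. \tag{11}$$

These coordinates satisfy (9). By (10), we have $W_{mm}=m$ for all $m$, and $W_{10}=\tau c_1$. For $m\ge2$,

$$W_{m,m-1}=\sqrt{m(m-1)}\,\cosh(\rho_m-\rho_{m-1})=\tau c_m .$$

The symmetry in (10) extends $W_{m,m-1}=\tau c_m$ to $m\le0$. The corner entries vanish:

$$W_{M,-M}=W_{-M,M}=0,\qquad W_{1-M,M}=-W_{-M,M-1}=\sqrt{M(M-1)}\,\sinh(\rho_{M-1}-\rho_M)=0. \tag{12}$$

Now take $2M$ copies of the prototype, rotated by $\phi_j=\pi j/M$. The average of the $\mathbf W_{\phi_j}$ keeps the entries with $m-m'\in\{0,\pm2M\}$. The average of the $e^{i\phi_j}\mathbf W_{\phi_j}$ keeps those with $m-m'\in\{1,1-2M\}$. By (12), these averages are $\mathbf J_3$ and $\tau\mathbf J_+$. Separating Hermitian and anti-Hermitian parts, we obtain

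$$\begin{pmatrix}\mathbf J_1\\ \mathbf J_2\\ \mathbf J_3\end{pmatrix}=\frac1{2M\tau}\sum_{j=1}^{2M}\begin{pmatrix}\cos\phi_j\\ \sin\phi_j\\ \tau\end{pmatrix}\mathbf W_{\phi_j}. \tag{13}$$

This is (3) with $2M$ neurons.

### 5.2 Full dimension: combining the ladders

A ladder of length $1$ cannot be detected by two such neurons, because its matrix $\boldsymbol\Phi_1$ has five positive eigenvalues. It can, however, share neurons with a longer ladder. The construction is given in Appendix B.

**Lemma 3.** *For the direct sum of a ladder of length $1$ and a ladder of length $3$, identity (3) holds with $N=8$.*

*Proof of Theorem 3.* Pair each ladder of length $1$ with its own ladder of length $3$, and apply Lemma 3. Apply (13) to every remaining ladder. This uses $2k$ neurons in total, and Theorem 2 shows that no circuit has fewer branches. ∎

Without the hypothesis of Theorem 3, each unpaired ladder of length $1$ costs at most one extra neuron, since each of its three generators has rank two.

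## 6 Examples and extensions

Theorems 1–3 give the following minimum numbers of two-branch neurons.

| Images | Dimension | One rotation | All three motions |
|---|---|---|---|
| Panorama, single degree $\ell\ge2$ | $2\ell+1$ | $\ell$ | $2\ell$ |
| Panorama, degrees $0,\dots,L$ with $L\ge3$ | $(L+1)^2$ | $L(L+1)/2$ | $L(L+1)$ |
| Patch, disjoint bands of orders $M_b\ge2$ | $\sum_b(2M_b+1)$ | $\sum_bM_b$ | $2\sum_bM_b$ |

For circuits of one-branch units, such as energy models, the minima are exactly twice those in the table. The lower bounds count branches, and each product can be replaced by two squares using $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$.

The smallest ring occurs for $\ell=2$. There $\tau=1/\sqrt2$, and (11) with $\rho_1=\rho_2=0$ gives

$$(X_0,X_1,X_2)=(\sqrt6,\,1/\sqrt2,\,1),\qquad (Y_0,Y_1,Y_2)=(0,\,1/\sqrt2,\,1).$$

The four readout directions in (13) are the diagonals of a cube.

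For panoramas, the lower bound does not depend on prescribing the signals (1). Call a circuit *isotropic* at frequency $\nu$ if its response vector $(\boldsymbol\psi^*\mathbf H_a\boldsymbol\psi)_a$ transforms like an angular velocity. That is, applying $\mathbf R\in O(3)$ to the stimulus multiplies the response by $\det(\mathbf R)\mathbf R$.

**Corollary 1.** *An isotropic circuit on panoramas of degree at most $L$ has $\mathbf H_a=\bigoplus_\ell g_\ell\mathbf J_a^{(\ell)}$ for real gains $g_\ell$. If $g_1,\dots,g_L>0$, so that each degree is reported with the correct sign, then $F\ge2L(L+1)$.*

*Proof.* The blocks of the $\mathbf H_a$ between degrees $\ell$ and $\ell'$ define an equivariant map from angular velocities into the tensor product of these two representations. By the Clebsch–Gordan rule, such a map vanishes unless $|\ell-\ell'|\le1$, and it is unique up to scale. The inversion $-\mathbf I$ fixes angular velocities and multiplies the block by $(-1)^{\ell+\ell'}$, so only $\ell=\ell'$ survives. Positive gains do not change the sign count of Theorem 2, and Lemma 2 applies. ∎

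The bound also survives small errors. Below, $\|\cdot\|$ is the operator norm.

**Corollary 2.** *Consider panoramas of a single degree $\ell$, and an integer $1\le s\le\ell$. If a circuit satisfies $\sum_a\|\mathbf H_a-\mathbf J_a\|<(s+1)/2$, then*

$$F\ge\frac{(s+1)(2\ell+1-s)}{s}.$$

*Proof.* By addition of angular momenta, $\boldsymbol\Phi_s(\mathbf J)$ has the eigenvalue $\frac12[j(j+1)-\ell(\ell+1)-s(s+1)]$ with multiplicity $2j+1$, for $j=\ell-s,\dots,\ell+s$. Those with $j\le\ell$ are at most $-s(s+1)/2$, and their total multiplicity is $(s+1)(2\ell+1-s)$. Since $\|\mathbf S_a\|=s$, we have $\|\boldsymbol\Phi_s(\mathbf H)-\boldsymbol\Phi_s(\mathbf J)\|<s(s+1)/2$. These eigenvalues therefore remain negative, and Lemma 2 applies. ∎

For $s=1$ this is the full bound $F\ge4\ell$. Hence no sequence of smaller circuits converges to the correct response, however large its weights become.

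## 7 Conclusion

We determined the cost of detecting rigid motions with smooth feedforward circuits, for panoramas of degree $L\ge3$ and for patches with steerable bands of order at least two. Three noncommuting motions need exactly twice as many neurons as one rotation. Depth, longer temporal filters and other smooth nonlinearities give no saving over one layer of sum–difference neurons. The optimal circuits we found consist of rings of rotated receptive fields, pooled with cosine, sine and constant weights. This is a pattern that could be compared with anatomical data, although we do not claim that it is the only optimal one.

The results have limits. They do not cover units that are singular at rest, including the unregularized ratio $\alpha_t/\beta_t$ of [3]. In degree $\ell$, the factor of two is proved only for relative errors up to order $1/\ell$, and Corollary 2 weakens beyond that. For full panoramas with $L=1$ the minimum is three neurons, while for $L=2$ our bounds leave it at six or seven. Finally, our weights are constructed by formula, and whether a local plasticity rule can learn them remains open.

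## A Proof of Lemma 1

We show by induction along the circuit that, under the stimulus (4), every signal has an expansion

$$z_t=z^0+\epsilon\operatorname{Re}(\mathbf f^*\boldsymbol\psi\,e^{-i\nu t})+\epsilon^2\big[\boldsymbol\psi^*\mathbf H\boldsymbol\psi+\operatorname{Re}(\zeta e^{-2i\nu t})\big]+o(\epsilon^2), \tag{14}$$

uniformly in $t$. Here $z^0$, $\mathbf f$ and $\mathbf H$ do not depend on $\boldsymbol\psi$, while $\zeta\in\mathbb C$ may. The matrix $\mathbf H$ is a real linear combination of matrices $\mathbf W_j$ attached to the units processed so far.

A pixel has this form with $\mathbf H=0$, and sums preserve the form. So does an absolutely summable real filter: it multiplies $z^0$ and $\mathbf H$ by the sum of its weights, and multiplies $\mathbf f$ and $\zeta$ by complex numbers.

Now consider unit $j$. Let $\mathbf E$ be the $d\times F_j$ matrix whose columns are the vectors $\mathbf f$ of its branches. Let $\boldsymbol\Sigma$ be the Hessian of $\sigma_j$ at the resting point, and put $\mathbf w=\mathbf E^*\boldsymbol\psi$. The linear term in the Taylor expansion of $\sigma_j$ is a real combination of the branch signals, so it has the form (14). Up to $o(\epsilon^2)$, the quadratic term equals

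$$\frac{\epsilon^2}2\operatorname{Re}(\mathbf we^{-i\nu t})^\top\boldsymbol\Sigma\operatorname{Re}(\mathbf we^{-i\nu t})=\frac{\epsilon^2}4\Big[\mathbf w^*\boldsymbol\Sigma\mathbf w+\operatorname{Re}(\mathbf w^\top\boldsymbol\Sigma\mathbf w\,e^{-2i\nu t})\Big].$$

The unit thus adds one new matrix, $\mathbf W_j:=\frac14\mathbf E\boldsymbol\Sigma\mathbf E^*$, which is Hermitian of rank at most $F_j$. This completes the induction.

For small $\epsilon$, each signal is a continuous periodic function of the phase $\nu t$, so its time average exists. Since $0<\nu<\pi$, both oscillating terms in (14) average to zero. Applying this to the outputs gives (5). ∎

## B Proof of Lemma 3

Let $\mathbf e_m$ be the basis of the ladder of length $3$, with constants $c_1,c_2,c_3$. Let $\mathbf f_m$ be the basis of the ladder of length $1$, with constant $c'$. Since $\gamma_2>\gamma_3$, there is an $\eta>1$ with

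$$\Big(\frac{\eta^2+1}{\eta^2-1}\Big)^2=\frac{\gamma_2}{\gamma_3}. \tag{15}$$

Put $h=\sqrt\eta$. We define two prototype neurons by the following coordinates $(X,Y)$, extended to negative indices by (9).

| Basis vector | Prototype 1 | Prototype 2 |
|---|---|---|
| $\mathbf e_0$ | $(1,\,0)$ | $(1,\,0)$ |
| $\mathbf e_1$ | $(h(\eta+1),\,\eta-1)$ | $(\eta+1,\,\eta-1)$ |
| $\mathbf e_2$ | $(\eta,\,h)$ | $(-1,\,1)$ |
| $\mathbf e_3$ | $(h,\,1)$ | $(-1,\,1)$ |
| $\mathbf f_0$ | $(0,\,i)$ | $(0,\,-ih)$ |
| $\mathbf f_1$ | $(-i/h,\,i)$ | $(-i\eta,\,-i)$ |

Let $\mathbf W^{(1)}$ and $\mathbf W^{(2)}$ be their matrices. Rotate the first prototype by $\phi_j=j\pi/2$ and the second by $\phi_j'=\phi_j+\pi/4$, for $j=1,\dots,4$. From these eight neurons form

$$\mathbf A=\frac14\sum_{j=1}^4\Big(h\mathbf W^{(1)}_{\phi_j}+\mathbf W^{(2)}_{\phi'_j}\Big),\qquad \mathbf T=\frac14\sum_{j=1}^4\Big(e^{i\phi_j}\mathbf W^{(1)}_{\phi_j}+e^{i\phi'_j}\mathbf W^{(2)}_{\phi'_j}\Big).$$

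Write $\delta=m-m'$ for the index difference of an entry.

- The entry of $\mathbf A$ is $hW^{(1)}+W^{(2)}$ if $\delta=0$, is $hW^{(1)}-W^{(2)}$ if $\delta=\pm4$, and is zero otherwise.
- The entry of $\mathbf T$ is $W^{(1)}+W^{(2)}$ if $\delta=1$, is $W^{(1)}-W^{(2)}$ if $\delta\in\{5,-3\}$, and is zero otherwise.

The next table, computed from (10), lists all these entries up to Hermitian symmetry and the symmetry in (10). We omit the entries $W_{\mathbf e\bar{\mathbf e}}$, which always vanish.

| $\delta$ | Entry | $W^{(1)}$ | $W^{(2)}$ | Entry of $\mathbf A$ or $\mathbf T$ |
|---|---|---|---|---|
| $0$ | $\mathbf e_1,\mathbf e_1$ | $2h(\eta^2-1)$ | $2(\eta^2-1)$ | $a_1=2(\eta+1)(\eta^2-1)$ |
| $0$ | $\mathbf e_2,\mathbf e_2$ | $2h\eta$ | $-2$ | $a_2=2(\eta^2-1)$ |
| $0$ | $\mathbf e_3,\mathbf e_3$ | $2h$ | $-2$ | $a_3=2(\eta-1)$ |
| $0$ | $\mathbf f_1,\mathbf f_1$ | $-2/h$ | $2\eta$ | $a'=2(\eta-1)$ |
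| $0$ | $\mathbf f_0,\mathbf e_0$ | $i$ | $-ih$ | $0$ |
| $0$ | $\mathbf f_1,\mathbf e_1$ | $i(\eta^2+1)/h$ | $-i(\eta^2+1)$ | $0$ |
| $4$ | $\mathbf e_1,\mathbf e_{-3}$ | $-2h$ | $-2\eta$ | $0$ |
| $4$ | $\mathbf f_1,\mathbf e_{-3}$ | $i(\eta+1)/h$ | $i(\eta+1)$ | $0$ |
| $1$ | $\mathbf e_1,\mathbf e_0$ | $\eta-1$ | $\eta-1$ | $t_1=2(\eta-1)$ |
| $1$ | $\mathbf e_2,\mathbf e_1$ | $2\eta^2$ | $2$ | $t_2=2(\eta^2+1)$ |
| $1$ | $\mathbf e_3,\mathbf e_2$ | $2\eta$ | $-2$ | $t_3=2(\eta-1)$ |
| $1$ | $\mathbf f_1,\mathbf f_0$ | $-1/h$ | $h\eta$ | $t'=(\eta^2-1)/h$ |
| $1$ | $\mathbf f_1,\mathbf e_0$ | $i$ | $-i$ | $0$ |
| $1$ | $\mathbf e_1,\mathbf f_0$ | $-ih(\eta+1)$ | $ih(\eta+1)$ | $0$ |
| $1$ | $\mathbf e_2,\mathbf f_1$ | $-i(\eta-1)$ | $i(\eta-1)$ | $0$ |
| $5$ | $\mathbf e_2,\mathbf e_{-3}$ | $0$ | $0$ | $0$ |
| $-3$ | $\mathbf e_0,\mathbf e_3$ | $1$ | $1$ | $0$ |
| $-3$ | $\mathbf f_0,\mathbf e_3$ | $ih$ | $ih$ | $0$ |
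| $-3$ | $\mathbf e_{-2},\mathbf e_1$ | $-2\eta$ | $-2\eta$ | $0$ |
| $-3$ | $\mathbf e_{-2},\mathbf f_1$ | $-i(\eta+1)$ | $-i(\eta+1)$ | $0$ |

All entries linking the two ladders cancel. Thus $\mathbf A$ and $\mathbf T$ have the same zero pattern and signs as $\mathbf J_3$ and $\mathbf J_+$, and it remains to rescale.

Let $\mathbf D$ multiply $\mathbf e_{\pm m}$ by $\lambda_m:=\sqrt{m/a_m}$ for $m=1,2,3$, and multiply $\mathbf f_{\pm1}$ by $\lambda':=1/\sqrt{a'}$. By the table and (15),

$$\frac{t_2^2/(a_2a_1)}{t_3^2/(a_3a_2)}=\Big(\frac{\eta^2+1}{\eta^2-1}\Big)^2=\frac{\gamma_2}{\gamma_3}.$$

Hence there is a single $\tau>0$ with $t_m^2/(a_ma_{m-1})=\tau^2\gamma_m$ for $m=2,3$. Equivalently, $\lambda_m\lambda_{m-1}t_m=\tau c_m$ for these $m$.

Finally, let $\mathbf D$ multiply $\mathbf e_0$ by $\tau c_1/(\lambda_1t_1)$ and $\mathbf f_0$ by $\tau c'/(\lambda't')$. Then

$$\mathbf D\mathbf A\mathbf D=\mathbf J_3,\qquad \mathbf D\mathbf T\mathbf D=\tau\mathbf J_+ .$$

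The matrix $\mathbf D$ is Hermitian and commutes with complex conjugation, so it is real and symmetric. Replace the weights $(\mathbf u,\mathbf v)$ of each of the eight neurons by $(\mathbf D\mathbf u,\mathbf D\mathbf v)$. Separating Hermitian and anti-Hermitian parts, as in (13), gives (3) with $N=8$. ∎
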